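# RATES OF DOUBLE CONVERGENCE FOR DISCRETE DISTRIBUTED MIXED ELLIPTIC OPTIMAL CONTROL PROBLEMS, WITH EXACT ORDERS FOR SINGULAR SOLUTIONS ON POLYGONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $(P)$ be the distributed optimal control problem for the Poisson equation with a Dirichlet condition on a part $\Gamma_1$ of the boundary and a Neumann condition on the rest. Let $(P_\alpha)$ be the problem with a Robin condition of coefficient $\alpha$ on $\Gamma_1$, and let $(P_h)$, $(P_{h\alpha})$ be their linear finite element approximations. Tarzia obtained a commutative diagram for these four problems, including the convergence of $(P_{h\alpha})$ to $(P)$ when $(h,\alpha)\to(0,+\infty)$, with no rate for the limits in which $\alpha$ varies.

We work on Lipschitz polyhedra with quasi-uniform meshes and allow any positive cost of the control. Assuming $H^{1+s}$ regularity, $0<s\le1$, for the limit equation only, we bound the error in the double limit by $C(h+1/\alpha)^s$ in $H^1$, with no relation between $h$ and $\alpha$, and we give the corresponding $L^2$ bounds.

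On polygons we find the exact order of the $L^2$ error of the optimal control for all small $h$ and large $\alpha$. Here we assume that the heat flux is $H^{1/2}$ on each side and that a strongest corner singularity lies on $\overline\Gamma_1$ and is present in the optimal state or adjoint state. The diagonal of the diagram can be faster than its sides. If exactly one Dirichlet–Neumann junction of angle $\omega\ge\pi$ carries a singularity, the best choice of $\alpha$ gives the order $h$ for $\omega>\pi$ and $h/|\log h|$ for $\omega=\pi$. For the same parameters, $(P_h)$ and $(P_\alpha)$ both have errors of order $h^{\pi/\omega}$.

## I. Introduction

This paper determines how fast the discrete optimal control problems of [16] converge when the mesh size tends to zero and the heat transfer coefficient tends to infinity independently.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded polyhedral domain with Lipschitz boundary $\Gamma$, divided into $\Gamma_1$ and $\Gamma_2$, with $\operatorname{meas}(\Gamma_1)>0$. The two heat conduction systems are

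$$-\Delta u=g\ \text{ in }\Omega,\qquad u=b\ \text{ on }\Gamma_1,\qquad -\partial_nu=q\ \text{ on }\Gamma_2,\tag{1}$$

$$-\Delta u=g\ \text{ in }\Omega,\qquad -\partial_nu=\alpha(u-b)\ \text{ on }\Gamma_1,\qquad -\partial_nu=q\ \text{ on }\Gamma_2,\tag{2}$$

where $b$ is a constant and $\alpha\ge1$. We put $H=L^2(\Omega)$, with scalar product $(\cdot,\cdot)$, and

$$Q=L^2(\Gamma_2),\qquad V=H^1(\Omega),\qquad V_0=\{v\in V: v=0\text{ on }\Gamma_1\},$$

$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv\,d\gamma .$$

Let $\tau_h$, $0<h\le1$, be conforming simplicial meshes for which $\overline\Gamma_1$ is a union of faces. We assume that they are quasi-uniform: each simplex has diameter at most $c_0h$ and contains a ball of radius $h/c_0$. This is stronger than the shape regularity asked in [16]. Let $V_h$ be the space of continuous piecewise linear functions, $V_{0h}=V_h\cap V_0$, and $d_h(v)=\inf_{v_h\in V_h}\|v-v_h\|_V$.

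Given $q\in Q$, $z_d\in H$ and $M>0$, each control problem consists in minimizing

$$\tfrac12\|u-z_d\|_H^2+\tfrac M2\|g\|_H^2,\qquad g\in H.$$

The state $u\in b+W$ and the adjoint state $p\in W$ are defined by

$$a_\alpha(u-b,v)=(g,v)-\int_{\Gamma_2}qv\,d\gamma,\qquad a_\alpha(p,v)=(u-z_d,v),\qquad\forall v\in W.\tag{3}$$

The choices $W=V_0,\ V,\ V_{0h},\ V_h$ give the problems $(P)$, $(P_\alpha)$, $(P_h)$, $(P_{h\alpha})$. Each problem $X$ has a unique optimal triple $(\bar g_X,\bar u_X,\bar p_X)$, characterized by $M\bar g_X+\bar p_X=0$. We write $\bar g,\bar g_\alpha,\bar g_h,\bar g_{h\alpha}$ for the four controls, and similarly for the states. Two problems are compared by

$$E(X,Y)=\|\bar g_X-\bar g_Y\|_H+\|\bar u_X-\bar u_Y\|_V+\|\bar p_X-\bar p_Y\|_V$$

and by $F(X,Y)$, the same sum with all three norms taken in $H$.

Gariboldi and Tarzia [9] proved that $(P_\alpha)$ converges to $(P)$. Tarzia [16] completed this to the diagram

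$$\begin{array}{ccc}(P_{h\alpha})&\xrightarrow{\ \ h\to0\ \ }&(P_\alpha)\\[2pt] {\scriptstyle\alpha\to\infty}\big\downarrow\quad&\searrow&\quad\big\downarrow{\scriptstyle\alpha\to\infty}\\[2pt] (P_h)&\xrightarrow{\ \ h\to0\ \ }&(P)\end{array}$$

For the two horizontal arrows he obtained $E=O(h^{r-1})$, for each $\alpha$, when $M$ is large and both (1) and (2) have $H^r$ regularity. The other three arrows have no rate in [16]. The same is true of the later extension to simultaneous distributed and boundary controls [6]. Bollati, Olguín and Tarzia [5] compute explicit errors for a finite difference scheme on a rectangle with constant data, where the solutions depend on one variable.

Below, $A\lesssim B$ means $A\le CB$ with $C$ independent of $h$ and $\alpha$, and $A\simeq B$ means $A\lesssim B\lesssim A$. We always write

$$t=\max\{h,1/\alpha\},\qquad m_\sigma(t)=\begin{cases}t^{\sigma-1},&\sigma<1,\\ 1+|\log t|,&\sigma=1,\\ 1,&\sigma>1.\end{cases}$$

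Our regularity hypothesis $(R_s)$, $0<s\le1$, is stated in Section II. It concerns only (1). It holds if the solution of (1) belongs to $H^{1+s}(\Omega)$ for every $g\in H$, as is assumed in [16] with $r=1+s$.

**Theorem 1**

*Let $M>0$ be arbitrary, $0<h\le1$ and $\alpha\ge1$.*

*(i) Without any regularity hypothesis, the five arrows converge with respect to $E$, and*

$$E(P_{h\alpha},P_\alpha)\simeq d_h(\bar u_\alpha)+d_h(\bar p_\alpha),\qquad E(P_{h\alpha},P)\lesssim E(P_h,P)+E(P_\alpha,P).$$

*(ii) Under $(R_s)$ the following bounds hold. The bound for $F$ also holds for the difference of the optimal costs.*

| Arrow | $E\lesssim$ | $F\lesssim$ |
|---|---|---|
| $(P_h)\to(P)$ | $h^s$ | $h^{2s}$ |
| $(P_\alpha)\to(P)$ | $\alpha^{-s}$ | $\alpha^{-1}m_{2s}(1/\alpha)$ |
| $(P_{h\alpha})\to(P_h)$ | $\alpha^{-1}t^{s-1}$ | $\alpha^{-1}m_{2s}(t)$ |
| $(P_{h\alpha})\to(P)$ | $t^s$ | $h^{2s}+\alpha^{-1}m_{2s}(t)$ |
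| $(P_{h\alpha})\to(P_\alpha)$, if $s<1/2$ | $h^s$ | $h^{2s}$ |

Now let $n=2$. The vertices $A_j$ are the corners of $\Omega$ together with the *junctions*, that is, the points of $\overline\Gamma_1\cap\overline\Gamma_2$. Let $\omega_j\in(0,2\pi)$ be the interior angle at $A_j$, and set

$$\lambda_j=\frac{\pi}{2\omega_j}\ \text{ at a junction},\qquad\lambda_j=\frac\pi{\omega_j}\ \text{ otherwise},\qquad\lambda=\min_j\lambda_j>\frac14 .$$

Thus $\lambda_j\le1/2$ exactly at the junctions with $\omega_j\ge\pi$. We call $A_j$ *active* if its singular function of exponent $\lambda_j$ has a nonzero coefficient in $\bar u$ or in $\bar p$. This is a generic condition on $z_d$ (Remark 3). Our main result is the following.

**Theorem 2**

*Let $n=2$, $M>0$, and let $q$ be of class $H^{1/2}$ on each side of $\Gamma_2$. Assume that $\lambda<1$ and that some active vertex on $\overline\Gamma_1$ has exponent $\lambda$. Then $(R_\lambda)$ holds, and there is $t_0>0$ such that the following is true whenever $t\le t_0$.*

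*(i) $E(P_{h\alpha},P)\simeq t^\lambda$ and $E(P_{h\alpha},P_h)\simeq\alpha^{-1}t^{\lambda-1}$.*

*(ii) If $\lambda>1/2$, then $\|\bar g_{h\alpha}-\bar g\|_H\simeq h^{2\lambda}+1/\alpha$.*

*(iii) If $\lambda\le1/2$, let $\mathcal J$ be the set of active junctions with $\omega_j\ge\pi$. There are numbers $\alpha_j(h)$, independent of $b,q,z_d,M$, with*

$$\alpha_j(h)\simeq\frac1h\ \text{ if }\omega_j>\pi,\qquad\alpha_j(h)\simeq\frac{|\log h|}h\ \text{ if }\omega_j=\pi,\tag{4}$$

*such that*

$$\|\bar g_{h\alpha}-\bar g\|_H\simeq\frac1\alpha+\sum_{j\in\mathcal J}\frac{|\alpha-\alpha_j(h)|}{\alpha+\alpha_j(h)}\Big(h^{2\lambda_j}+\frac{m_{2\lambda_j}(t)}\alpha\Big).\tag{5}$$

*(iv) If in (iii) $\mathcal J=\{j\}$, then*

$$\inf_{\alpha\ge1/t_0}\|\bar g_{h\alpha}-\bar g\|_H\simeq\begin{cases}h,&\omega_j>\pi,\\ h/|\log h|,&\omega_j=\pi.\end{cases}$$

*This order is attained at $\alpha=\alpha_j(h)$, where $\|\bar g_h-\bar g\|_H\simeq\|\bar g_\alpha-\bar g\|_H\simeq h^{\pi/\omega_j}$.*

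For example, take an L-shaped domain with one junction at the re-entrant corner and the other at a convex corner. For generic $z_d$, imposing the Dirichlet condition exactly gives a control error of order $h^{2/3}$. The Robin problem with $\alpha=\alpha_j(h)$ gives order $h$ on the same mesh. The number $\alpha_j(h)$ is the root of one monotone scalar equation (Lemma 10).

Several ingredients come from earlier work.

- The first row of the table is classical; see Hinze [12] for problems in which the control is not discretized.
- The discrete Robin equation is the boundary penalty method, analysed for regular solutions of the Dirichlet problem by Babuška [1] and by Barrett and Elliott [2]. The corrector in Lemma 5 follows [1]. Robin approximation of Dirichlet boundary control is studied in [4].
- Costabel and Dauge [7] gave the full expansion of the continuous state (2) on smooth plane domains, including the term $\alpha^{-1}\log\alpha$.
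- The principle that corner pollution is governed by the energy defect of a singular function underlies the energy-corrected method of Egger, Rüde and Wohlmuth [8], who modify the stiffness matrix near the corner. In Theorem 2 the scheme is unchanged and the heat transfer coefficient cancels that defect.

Section II reduces the control errors to errors in the state equation. Sections III and IV treat the limits $h\to0$ and $\alpha\to+\infty$. Section V treats the double limit and proves Theorem 1, and Section VI proves Theorem 2.

## II. Finite Element Operators and Reduction to the State Equation

We write $\|\cdot\|_r$ for the norm of $H^r(\Omega)$ and $\|\cdot\|_\Gamma$, $\|\cdot\|_{\Gamma_1}$ for boundary $L^2$ norms. We also put

$$|v|_\alpha=a_\alpha(v,v)^{1/2},\qquad\|v\|_{*h}=\|v\|_V+h^{-1/2}\|v\|_\Gamma+h^{-1}\|v\|_H .$$

Then $\|v\|_V\simeq|v|_1\le|v|_\alpha$.

The Scott–Zhang projection $I_h:V\to V_h$ [15] can be chosen so that $I_hV_0\subset V_{0h}$, and

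$$\|v-I_hv\|_{*h}\lesssim d_h(v),\qquad d_h(v)\lesssim h^{r-1}\|v\|_r\quad(1\le r\le2).\tag{6}$$

If $\varphi$ is the trace on $\Gamma_1$ of an element of $V_h$, let $Z_h\varphi\in V_h$ agree with $\varphi$ at the nodes of $\overline\Gamma_1$ and vanish at the other nodes. By scaling,

$$\|Z_h\varphi\|_{*h}\lesssim h^{-1/2}\|\varphi\|_{\Gamma_1}.\tag{7}$$

Let $\Pi_h$ be the $L^2(\Gamma_1)$ projection onto these traces, and define $L_hv=I_hv+Z_h\Pi_h(v-I_hv)$. Then $L_hV_0\subset V_{0h}$, and

$$\|v-L_hv\|_{*h}\lesssim d_h(v),\qquad\int_{\Gamma_1}(v-L_hv)v_h\,d\gamma=0\quad\forall v_h\in V_h.\tag{8}$$

A *load* is a pair $\ell=(f,\zeta)\in H\times Q$, acting by $\ell(v)=\int_\Omega fv\,dx-\int_{\Gamma_2}\zeta v\,d\gamma$. We identify $f\in H$ with the load $(f,0)$. Let $S,S_\alpha,S_h,S_{h\alpha}$ map $\ell$ to the solution $w\in W$ of $a_\alpha(w,v)=\ell(v)$, $v\in W$, for the four choices of $W$. These operators are uniformly bounded from $H\times Q$ to $V$, and they are symmetric: $\ell'(S_X\ell)=\ell(S_X\ell')$.

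**Lemma 3**

*Let $X,Y$ be two of the four problems, $D=S_X-S_Y$, $\ell_1=(\bar g_Y,q)$ and $\ell_2=\bar u_Y-z_d$. These loads are bounded uniformly in $h$ and $\alpha$, and*

$$(M+S_X^2)(\bar g_X-\bar g_Y)=-S_XD\ell_1-D\ell_2,\tag{9}$$

$$E(X,Y)\simeq\|D\ell_1\|_V+\|D\ell_2\|_V,\qquad F(X,Y)\simeq\|D\ell_1\|_H+\|D\ell_2\|_H.\tag{10}$$

*The optimal costs of $X$ and $Y$ differ by $O(F(X,Y))$.*

**Proof.** Comparison with the control $g=0$ bounds all optimal controls and states in $H$. This gives the first and the last assertions. The differences $\delta g,\delta u,\delta p$ of the optimal triples satisfy

$$\delta u=S_X\delta g+D\ell_1,\qquad\delta p=S_X\delta u+D\ell_2,\qquad M\delta g+\delta p=0.$$

This gives (9). Since $S_X^2\ge0$ on $H$, we get $M\|\delta g\|_H\le\|S_XD\ell_1+D\ell_2\|_H$, and the upper bounds in (10) follow. For the lower bounds, solve the first two identities for $D\ell_1$ and $D\ell_2$. □

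**Remark 1.** If the controls are restricted to a nonempty closed convex subset of $H$, the third identity becomes $(M\delta g+\delta p,\delta g)\le0$. This gives the same bound for $\delta g$. Hence (10) and Theorem 1 remain true with such constraints.

For $0<s\le1$ and $\ell=(f,\zeta)$ we define

$$[\ell]_s=\|f\|_H+\|\zeta\|_Q+\sup_{0<\varepsilon\le1}\varepsilon^{-s}\Big(\inf_{w\in H^2(\Omega)}\big\{\|S\ell-w\|_V+\varepsilon\|w\|_2\big\}+\varepsilon^{1/2}\|\zeta-\zeta_\varepsilon\|_Q\Big),$$

where $\zeta_\varepsilon$ is the mean of $\zeta$ on each face of $\tau_\varepsilon$ in $\Gamma_2$. The regularity hypothesis is

$$(R_s)\qquad\qquad[(0,q)]_s<\infty,\qquad[f]_s\le C\|f\|_H\quad\forall f\in H.$$

Under $(R_s)$, the loads of Lemma 3 satisfy $[\ell_i]_s\lesssim1$.

**Remark 2.** We have

$$[\ell]_s\lesssim\|f\|_H+\|\zeta\|_Q+\|S\ell\|_{1+s}.\tag{11}$$

Indeed, the infimum is bounded by real interpolation between $H^1$ and $H^2$. The last term is trivially bounded if $s\le1/2$. If $s>1/2$, then $\zeta=-n\cdot\nabla S\ell$, the trace of $\nabla S\ell$ belongs to $H^{s-1/2}(\Gamma)$, and $n$ is constant on each face. Hence $\|\zeta-\zeta_\varepsilon\|_Q\lesssim\varepsilon^{s-1/2}\|S\ell\|_{1+s}$. By (11) and the closed graph theorem, $(R_s)$ holds if the solution of (1) is in $H^{1+s}(\Omega)$ for every $g\in H$.

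From now on, for a given load $\ell$ we write

$$y=S\ell,\quad y_\alpha=S_\alpha\ell,\quad y_h=S_h\ell,\quad y_{h\alpha}=S_{h\alpha}\ell,\qquad z_\alpha=y_\alpha-y,\quad z_{h\alpha}=y_{h\alpha}-y_h .$$

Primes denote the same objects for a second load $\ell'$. In the estimates for loads in Sections III–V, the constants do not depend on the loads.

## III. Estimates for $(P_h)\to(P)$ and $(P_{h\alpha})\to(P_\alpha)$ when $h\to0$

The continuity constant of $a_\alpha$ grows with $\alpha$, but Céa's estimate holds in $V$ with a constant that does not.

**Lemma 4**

*For every load,*

$$\|y_\alpha-y_{h\alpha}\|_V\simeq d_h(y_\alpha),\qquad\|y-y_h\|_V\simeq d_h(y),\tag{12}$$

$$\|y_{h\alpha}-y\|_V\lesssim\|y-y_h\|_V+\|z_\alpha\|_V.\tag{13}$$

*Moreover, for $s,s'\in(0,1]$,*

$$\|y-y_h\|_V\lesssim h^s[\ell]_s,\qquad|\ell'(y-y_h)|\lesssim h^{s+s'}[\ell]_s[\ell']_{s'}.\tag{14}$$

**Proof.** Let $e=y_{h\alpha}-L_hy_\alpha\in V_h$. By Galerkin orthogonality and the orthogonality in (8),

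$$|e|_\alpha^2=a_\alpha(y_\alpha-L_hy_\alpha,e)=a(y_\alpha-L_hy_\alpha,e)\lesssim d_h(y_\alpha)|e|_\alpha .$$

This proves the first relation in (12), whose lower bound is trivial. The second is proved in the same way in $V_{0h}$. Since $d_h(y_\alpha)\le d_h(y)+\|z_\alpha\|_V$, we obtain (13).

By (6), $d_h(y)\lesssim\|y-w\|_V+h\|w\|_2$ for all $w\in H^2(\Omega)$. Together with $\ell'(y-y_h)=a(y-y_h,y'-y'_h)$, this gives (14). □

## IV. Estimates for $(P_\alpha)\to(P)$ and $(P_{h\alpha})\to(P_h)$ when $\alpha\to+\infty$

The flux of $y$ through $\Gamma_1$ is the functional $\mu_\ell(v)=\ell(v)-a(y,v)$. It vanishes on $V_0$, and

$$a_\alpha(z_\alpha,v)=\mu_\ell(v)\quad\forall v\in V,\qquad|z_\alpha|_\alpha^2=\mu_\ell(z_\alpha)=\ell(z_\alpha).\tag{15}$$

**Lemma 5**

*For every load, $z_\alpha\to0$ in $V$ as $\alpha\to+\infty$. Moreover, $\|z_\alpha\|_V\lesssim\alpha^{-s}[\ell]_s$ for $0<s\le1$.*

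**Proof.** By (15), $|z_\alpha|_\alpha$ is bounded, so all weak limit points of $z_\alpha$ lie in $V_0$. Hence $|z_\alpha|_\alpha^2=\mu_\ell(z_\alpha)\to0$.

For the rate, let $[\ell]_s=1$ and $\varepsilon=1/\alpha$. Choose $w$ with $\|y-w\|_V+\varepsilon\|w\|_2\le2\varepsilon^s$. On the auxiliary mesh $\tau_\varepsilon$ put $w_\varepsilon=I_\varepsilon y\in V_{0\varepsilon}$. Then $\|y-w_\varepsilon\|_V\lesssim\varepsilon^s$, and the trace inequality on each boundary simplex gives

$$\|\nabla(w-w_\varepsilon)\|_\Gamma\lesssim\varepsilon^{-1/2}\|w-w_\varepsilon\|_V+\varepsilon^{1/2}\|w\|_2\lesssim\varepsilon^{s-1/2}.\tag{16}$$

*Step 1: the residual on $\Gamma_2$.* We use the bubble functions of a posteriori analysis, in the spirit of [11]. The function $r=\zeta_\varepsilon+\partial_nw_\varepsilon$ has a constant value $r_K$ on each face $K\subset\overline\Gamma_2$. On the simplex containing $K$, let $b_K$ be the product of the barycentric coordinates of the vertices of $K$, and extend it by zero. Then $v=\sum r_Kb_K$ belongs to $V_0$ and satisfies

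$$\|v\|_{*\varepsilon}\lesssim\varepsilon^{-1/2}\|r\|_Q,\qquad a(w_\varepsilon,v)=\int_{\Gamma_2}v\,\partial_nw_\varepsilon\,d\gamma .$$

The equation for $y$ gives

$$\|r\|_Q^2\simeq\int_{\Gamma_2}rv\,d\gamma=\int_{\Gamma_2}(\zeta_\varepsilon-\zeta)v\,d\gamma+(f,v)-a(y-w_\varepsilon,v)\lesssim\varepsilon^{s-1/2}\|r\|_Q .$$

With (16), we obtain

$$\|\zeta+\partial_nw\|_Q\lesssim\varepsilon^{s-1/2}.\tag{17}$$

*Step 2: an approximate flux in $V$.* As $\Omega$ is Lipschitz, there is a smooth vector field $\xi$ with $\xi\cdot n\ge1$ a.e. on $\Gamma$ [10, Lemma 1.5.1.9]. For $G\in\mathbb R^n$ define

$$\Phi(x,G)=\max\big\{-|G|,\min\{|G|,\xi(x)\cdot G\}\big\}.$$

This function is uniformly Lipschitz in $G$, and $\Phi(x,c\,n(x))=c$ for $c\in\mathbb R$ and a.e. $x\in\Gamma$. The function $\phi=-\Phi(\cdot,\nabla w)$ belongs to $V$, with $\|\phi\|_V\lesssim\|w\|_2\lesssim\varepsilon^{s-1}$. Since $w_\varepsilon$ vanishes on $\Gamma_1$, its gradient is normal there, so $\Phi(\cdot,\nabla w_\varepsilon)=\partial_nw_\varepsilon$ on $\Gamma_1$. By (16),

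$$\|\phi+\partial_nw\|_{\Gamma_1}\lesssim\varepsilon^{s-1/2}.\tag{18}$$

*Step 3: conclusion.* For $v\in V$ let $\tilde v=v-I_\varepsilon v+Z_\varepsilon I_\varepsilon v$. Then $v-\tilde v\in V_0$, and $\|\tilde v\|_{*\varepsilon}\lesssim|v|_\alpha$ by (6) and (7). Green's formula gives

$$\mu_\ell(v)-\int_{\Gamma_1}\phi v\,d\gamma=(f+\Delta w,\tilde v)-a(y-w,\tilde v)-\int_{\Gamma_2}(\zeta+\partial_nw)\tilde v\,d\gamma-\int_{\Gamma_1}(\phi+\partial_nw)\tilde v\,d\gamma .$$

By the choice of $w$, (17) and (18), the right side is $O(\varepsilon^s|v|_\alpha)$. Hence, by (15),

$$a_\alpha(z_\alpha-\varepsilon\phi,v)=\mu_\ell(v)-\int_{\Gamma_1}\phi v\,d\gamma-\varepsilon a(\phi,v)=O(\varepsilon^s|v|_\alpha).$$

Taking $v=z_\alpha-\varepsilon\phi$, we conclude that $\|z_\alpha\|_V\lesssim\varepsilon^s+\varepsilon\|\phi\|_V\lesssim\varepsilon^s$. □

Identity (19) below turns estimates in $V$ into estimates in $H$. We shall use it for both upper and lower bounds.

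**Lemma 6**

*(i) The function $\alpha\mapsto\alpha\|\nabla z_{h\alpha}\|_H$ is nondecreasing. For $\alpha\ge1/h$ we have $\alpha\|z_{h\alpha}\|_V\lesssim h^{-1}\|z_{h,1/h}\|_V$.*

*(ii) For any two loads,*

$$\alpha\,\ell'(z_{h\alpha})=\ell'(z_{h1})+\int_1^\alpha a(z_{h\beta},z'_{h\beta})\,d\beta.\tag{19}$$

*(iii) The function $G(\alpha)=\ell(z_{h\alpha})=|z_{h\alpha}|_\alpha^2$ is convex, tends to zero at infinity, and satisfies $0\le-\alpha G'(\alpha)\le G(\alpha)$. It is strictly decreasing unless it vanishes identically.*

**Proof.** Let $\mathcal H_h=\{v\in V_h:a(v,w)=0\ \ \forall w\in V_{0h}\}$. Then $z_{h\alpha}\in\mathcal H_h$, and $a_\alpha(z_{h\alpha},v)=\ell(v)$ for $v\in\mathcal H_h$. An element $v$ of $\mathcal H_h$ minimizes the Dirichlet integral among the discrete functions with its trace on $\Gamma_1$. Thus (7) gives $a(v,v)\lesssim h^{-1}\|v\|_{\Gamma_1}^2$.

Consequently $\mathcal H_h$ has an $L^2(\Gamma_1)$-orthonormal basis $(\varphi_i)$ with $a(\varphi_i,\varphi_k)=\Lambda_i\delta_{ik}$ and $0\le\Lambda_i\lesssim1/h$. In this basis,

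$$z_{h\alpha}=\sum_i\frac{\ell(\varphi_i)}{\alpha+\Lambda_i}\,\varphi_i .$$

The factors $\alpha/(\alpha+\Lambda_i)$ are nondecreasing, and they are comparable to $1$ for $\alpha\ge1/h$. This proves (i). Their derivatives are $\Lambda_i/(\alpha+\Lambda_i)^2$, which proves (ii). Finally, (iii) follows from $G(\alpha)=\sum_i\ell(\varphi_i)^2/(\alpha+\Lambda_i)$. □

**Theorem 7**

*For $s,s'\in(0,1]$,*

$$\|z_{h\alpha}\|_V\lesssim\alpha^{-1}t^{s-1}[\ell]_s,\tag{20}$$

$$|\ell'(z_{h\alpha})|\lesssim\alpha^{-1}m_{s+s'}(t)[\ell]_s[\ell']_{s'},\qquad|\ell'(z_\alpha)|\lesssim\alpha^{-1}m_{s+s'}(1/\alpha)[\ell]_s[\ell']_{s'}.\tag{21}$$

**Proof.** Normalize $[\ell]_s=[\ell']_{s'}=1$. If $\alpha\le1/h$, then (13), (14) and Lemma 5 give $\|z_{h\alpha}\|_V\lesssim\alpha^{-s}$. If $\alpha\ge1/h$, this bound at $1/h$ and Lemma 6(i) give $\|z_{h\alpha}\|_V\lesssim\alpha^{-1}h^{s-1}$. This proves (20).

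Insert (20) in (19) and substitute $x=1/\beta$:

$$\alpha|\ell'(z_{h\alpha})|\lesssim1+\int_{1/\alpha}^1\max\{h,x\}^{s+s'-2}dx\lesssim m_{s+s'}(t).$$

The second bound in (21) follows by letting $h\to0$. □

## V. Rate of the Double Convergence of $(P_{h\alpha})$ to $(P)$ when $(h,\alpha)\to(0,+\infty)$

**Theorem 8**

*(i) For $s,s'\in(0,1]$,*

$$\|y_{h\alpha}-y\|_V\lesssim t^s[\ell]_s,\qquad|\ell'(y_{h\alpha}-y)|\lesssim\big(h^{s+s'}+\alpha^{-1}m_{s+s'}(t)\big)[\ell]_s[\ell']_{s'}.\tag{22}$$

*(ii) For $0<s<1/2$,*

$$|y_\alpha-y_{h\alpha}|_\alpha\lesssim h^s[\ell]_s,\qquad|\ell'(y_\alpha-y_{h\alpha})|\lesssim h^{2s}[\ell]_s[\ell']_s.\tag{23}$$

**Proof.** (i) The first bound follows from (13), (14) and Lemma 5. For the second, write $y_{h\alpha}-y=z_{h\alpha}-(y-y_h)$ and use (21) and (14).

(ii) Let $[\ell]_s=1$. By (15) and (21), $|z_\alpha|_\alpha\lesssim\alpha^{-s}$. Recall that $y_{h\alpha}$ is the best approximation of $y_\alpha$ in $V_h$ for the norm $|\cdot|_\alpha$. If $\alpha h\ge1$, then

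$$|y_\alpha-y_{h\alpha}|_\alpha\le|z_\alpha|_\alpha+|y-y_h|_\alpha\lesssim h^s.$$

If $\alpha h\le1$, we use the regularity theorem for the Neumann problem on bounded Lipschitz domains [13, 3]: for $w\in V$,

$$\|w\|_{3/2}\lesssim\|w\|_V+\|\Delta w\|_H+\|\partial_nw\|_\Gamma$$

whenever the right side is finite. On $\Gamma_1$ we have $\partial_ny_\alpha=-\alpha z_\alpha$, and $\alpha\|z_\alpha\|_{\Gamma_1}\lesssim\alpha^{1/2-s}$. Hence $\|y_\alpha\|_{3/2}\lesssim\alpha^{1/2-s}$, and (6) gives

$$|y_\alpha-y_{h\alpha}|_\alpha\le|y_\alpha-I_hy_\alpha|_\alpha\lesssim d_h(y_\alpha)\lesssim h^{1/2}\alpha^{1/2-s}\le h^s.$$

The second bound follows from $\ell'(y_\alpha-y_{h\alpha})=a_\alpha(y_\alpha-y_{h\alpha},y'_\alpha-y'_{h\alpha})$. □

**Proof of Theorem 1.** (i) The two estimates follow from (10) with $Y=P_\alpha$ and (12), and from (10) with $Y=P$ and (13). By (10), the horizontal arrows converge because of (12) and $d_h(v)\to0$ for each $v\in V$. The vertical arrows converge by Lemmas 5 and 6(i). The second estimate then gives the convergence of the diagonal.

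(ii) Apply (10), where $[\ell_i]_s\lesssim1$. Compute $\|D\ell_i\|_H$ by testing with $f'\in H$, for which $[f']_s\lesssim\|f'\|_H$. The five rows follow respectively from (14), from Lemma 5 and (21), from (20) and (21), from (22), and from (23). The assertion on the costs is in Lemma 3. □

## VI. Exact Order of the Double Convergence on Polygons

Let $n=2$ and $\lambda<1$. Fix a number $\rho$, different from all the $\lambda_j$, with

$$\max\{\lambda,3/4\}<\rho<\min\{1,3\lambda\},$$

and put $\mathcal S=\{j:\lambda_j<\rho\}$. Note that $\lambda+\rho>1$. The second singular exponent at a vertex is $3\lambda_j$ or $2\pi/\omega_j$, so it exceeds $\rho$.

Choose $R>0$ so that the discs $B(A_j,4R)$ are disjoint and meet $\Omega$ in sectors. Let $\chi_0(r)$ be smooth, equal to $1$ near $0$ and to $0$ for $r\ge R$. Take polar coordinates $(r,\theta)$ at $A_j$, with $\theta=0$ on a side, chosen in $\Gamma_1$ if possible. For $j\in\mathcal S$ set

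$$\Psi_j=\chi_0(r)\,r^{\lambda_j}\sin\lambda_j\theta,\qquad f_j=-\Delta\Psi_j\in H,$$

with the cosine in place of the sine if $A_j\notin\overline\Gamma_1$. Then $Sf_j=\Psi_j$. Cutting off $\Psi_j$ at distance $\varepsilon$ from $A_j$ shows that $[f_j]_{\lambda_j}<\infty$.

Call a load $(f,\zeta)$ *admissible* if $\zeta$ is $H^{1/2}$ on each side of $\Gamma_2$, and let $\|\ell\|$ be the sum of these norms and $\|f\|_H$. We use the classical corner decomposition [10, Chapters 4 and 5], in $W^{2,p}(\Omega)\subset H^{1+\rho}(\Omega)$ with $2-2/p=\rho$. It states that every admissible load can be written uniquely as

$$\ell=\sum_{j\in\mathcal S}\kappa_j(\ell)f_j+\ell^0,\qquad\sum_{j\in\mathcal S}|\kappa_j(\ell)|+\|S\ell^0\|_{1+\rho}\lesssim\|\ell\|.\tag{24}$$

By (11), $[\ell^0]_\rho\lesssim\|\ell\|$. In particular, $(R_\lambda)$ holds under the hypotheses of Theorem 2.

In this section $\ell_1=(\bar g,q)$ and $\ell_2=\bar u-z_d$, so that $S\ell_1=\bar u-b$ and $S\ell_2=\bar p$. A vertex $A_j$, $j\in\mathcal S$, is active when $(\kappa_j(\ell_1),\kappa_j(\ell_2))\ne(0,0)$.

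**Remark 3.** Let $u^0$ be the solution of (1) with $g=0$. The optimality system gives $\ell_2=(I+S^2/M)^{-1}(u^0-z_d)$. Thus $\kappa_j(\ell_2)$ is a nonconstant continuous affine function of $z_d$, and $A_j$ is active for all $z_d$ outside a closed affine hyperplane of $H$.

**Lemma 9**

*Let $j\in\mathcal S$ with $A_j\in\overline\Gamma_1$. Let $\ell$ be admissible, with $\kappa_j(\ell)\ne0$ and with $\kappa_k(\ell)=0$ whenever $\lambda_k<\lambda_j$. For small $t$, with constants depending on $\ell$,*

$$\|\nabla(y-y_h)\|_H\simeq h^{\lambda_j},\qquad\|\nabla(y_{h\alpha}-y)\|_H\simeq t^{\lambda_j},\tag{25}$$

$$\|\nabla z_{h\alpha}\|_H\simeq\alpha^{-1}t^{\lambda_j-1},\qquad\ell(z_{h\alpha})\simeq\alpha^{-1}m_{2\lambda_j}(t).\tag{26}$$

**Proof.** Since $[\ell]_{\lambda_j}<\infty$, only the lower bounds need proof.

*Step 1: the scale $h$.* A triangle with vertex $A_j$ contains a disc $B$ of radius $h/c_0$. For small $h$, $\Psi_j$ is harmonic in $B$, and $|\nabla^2\Psi_j|\gtrsim h^{\lambda_j-2}$ at its centre. The interior derivative estimate for harmonic functions gives $\|\nabla\Psi_j-c\|_{L^2(B)}\gtrsim h^{\lambda_j}$ for all $c\in\mathbb R^2$. Since $d_h(S\ell^0)\lesssim h^\rho$, it follows that

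$$\|\nabla(y-v_h)\|_H\gtrsim h^{\lambda_j}\qquad\forall v_h\in V_h.\tag{27}$$

*Step 2: the scale $1/\alpha$.* Use the coordinates $x=(r\cos\theta,r\sin\theta)$ at $A_j$. Take a small disc centred at $(1,0)$ which meets the infinite sector in a half-disc. Since $\lambda_j\neq1$, there is a smooth $\phi_1$ supported in this disc with

$$\int\phi_1(x_1,0)\,dx_1=0,\qquad\int x_1^{\lambda_j-1}\phi_1(x_1,0)\,dx_1\ne0.$$

Put $\phi_\alpha(x)=\phi_1(\alpha x)$. For large $\alpha$, scaling and the Poincaré and trace inequalities on the half-disc give

$$\|\phi_\alpha\|_V\lesssim1,\qquad\alpha\Big|\int_{\Gamma_1}w\phi_\alpha\,d\gamma\Big|\lesssim\|\nabla w\|_H\quad\forall w\in V.\tag{28}$$

By Green's formula, $\mu_{f_j}(\phi_\alpha)=-\int_{\Gamma_1}\phi_\alpha\partial_n\Psi_j\,d\gamma=c\,\alpha^{-\lambda_j}$ with $c\ne0$. Also $\mu_{f_k}(\phi_\alpha)=0$ for $k\ne j$. By (15), (28) and Lemma 5, $|\mu_{\ell^0}(\phi_\alpha)|\lesssim\alpha^{-\rho}$. Therefore, for large $\alpha$,

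$$|\mu_\ell(\phi_\alpha)|\gtrsim\alpha^{-\lambda_j}.\tag{29}$$

The discrete equation and (8) give

$$\mu_\ell(L_h\phi_\alpha)=a(y_{h\alpha}-y,L_h\phi_\alpha)+\alpha\int_{\Gamma_1}(y_{h\alpha}-y)\phi_\alpha\,d\gamma,$$

which is $O(\|\nabla(y_{h\alpha}-y)\|_H)$ by (28). Next, let $z=z_{1/h}$ be the continuous Robin error with coefficient $1/h$. By (15), (8) and Lemma 5,

$$\mu_\ell(\phi_\alpha-L_h\phi_\alpha)=a(z,\phi_\alpha-L_h\phi_\alpha)+\frac1h\int_{\Gamma_1}(z-L_hz)(\phi_\alpha-L_h\phi_\alpha)\,d\gamma=O(\|z\|_V)=O(h^{\lambda_j}).$$

Combining these facts with (29), we obtain

$$\|\nabla(y_{h\alpha}-y)\|_H\ge c\,\alpha^{-\lambda_j}-Ch^{\lambda_j},\qquad c>0.\tag{30}$$

Now (25) follows from (27) and (30).

*Step 3: proof of (26).* By (30) and (14), there is $c_1\in(0,1)$ such that $\|\nabla z_{h\alpha}\|_H\gtrsim\alpha^{-\lambda_j}$ for large $\alpha\le c_1/h$. For $\alpha\ge c_1/h$, Lemma 6(i) gives $\alpha\|\nabla z_{h\alpha}\|_H\gtrsim h^{\lambda_j-1}\ge t^{\lambda_j-1}$. This proves the first relation in (26), say for $t\le t_1$. For $t\le t_1/2$, identity (19) with $\ell'=\ell$ then yields

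$$\alpha\,\ell(z_{h\alpha})\gtrsim\int_t^{t_1}x^{2\lambda_j-2}dx\gtrsim m_{2\lambda_j}(t).\qquad\square$$

From now on $D=S_{h\alpha}-S$. For $\lambda_j\le1/2$ we define the energy defect

$$e_j(h,\alpha)=(Df_j,f_j)=(S_{h\alpha}f_j,f_j)-\|\nabla\Psi_j\|_H^2 .$$

**Lemma 10**

*Let $\lambda_j\le1/2$. For small $h$, the function $e_j(h,\cdot)$ is strictly decreasing and has a unique zero $\alpha_j(h)$, which satisfies (4). For small $t$,*

$$|e_j(h,\alpha)|\simeq\frac{|\alpha-\alpha_j(h)|}{\alpha+\alpha_j(h)}\Big(h^{2\lambda_j}+\frac{m_{2\lambda_j}(t)}\alpha\Big).\tag{31}$$

**Proof.** Let $G$ be the function of Lemma 6(iii) for $\ell=f_j$. Then $e_j=G(\alpha)-\epsilon_h$, where $\epsilon_h=\|\nabla(\Psi_j-S_hf_j)\|_H^2$. By Lemma 9 there is $t_2>0$ such that

$$\epsilon_h\simeq h^{2\lambda_j},\qquad G(\alpha)\simeq\alpha^{-1}m_{2\lambda_j}(t)\qquad(t\le t_2).\tag{32}$$

For small $h$ we have $G(1/t_2)>\epsilon_h$, so there is a unique zero $\alpha_j$, and $\alpha_j>1/t_2$.

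Suppose $\lambda_j<1/2$. Then (32) gives $\alpha_j^{-2\lambda_j}\simeq h^{2\lambda_j}$ if $\alpha_j\le1/h$, and $\alpha_j^{-1}h^{2\lambda_j-1}\simeq h^{2\lambda_j}$ otherwise. In both cases $\alpha_j\simeq1/h$. Suppose $\lambda_j=1/2$. Then $G(1/h)\simeq h|\log h|$ exceeds $\epsilon_h$ for small $h$. Hence $\alpha_j>1/h$ and $\alpha_j^{-1}|\log h|\simeq h$. This proves (4).

Since $2\lambda_j>1/2$, we have $m_{2\lambda_j}(t/K)\le2K^{1/2}m_{2\lambda_j}(t)$ for $K\ge1$. By (32), there is a fixed $K>1$ with $G(K\alpha)\le G(\alpha)/2$ for $t\le t_2$. Convexity gives $-\alpha G'(\alpha)\ge cG(\alpha)$ with $c=1/(2K)$. Integrating this inequality and the one in Lemma 6(iii), we get

$$\frac\beta{\beta'}\le\frac{G(\beta')}{G(\beta)}\le\Big(\frac\beta{\beta'}\Big)^c,\qquad1/t_2\le\beta\le\beta'.$$

As $1-x^c\ge c(1-x)$ on $[0,1]$, it follows that

$$|G(\alpha)-G(\alpha_j)|\simeq\frac{|\alpha-\alpha_j|}{\alpha+\alpha_j}\big(G(\alpha)+G(\alpha_j)\big).$$

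Since $G(\alpha_j)=\epsilon_h$, this is (31). □

The next lemma shows that these defects account for the whole error in $H$, up to $O(1/\alpha)$ and terms of order higher than $t$.

**Lemma 11**

*Let $\lambda\le1/2$. There is $\delta>0$ such that, for small $t$, admissible $\ell$ and $f'\in H$,*

$$\Big|(D\ell,f')-\sum_{\lambda_j\le1/2}e_j(h,\alpha)\,\kappa_j(\ell)\,\kappa_j(f')\Big|\lesssim\big(\alpha^{-1}+t^{1+\delta}\big)\|\ell\|\,\|f'\|_H.\tag{33}$$

**Proof.** Decompose $\ell$ and $f'$ by (24). By (22), a pair of components whose exponents $s,s'$ have sum greater than $1$ contributes $O(\alpha^{-1}+h^{s+s'})$. This covers every pair containing a regular part, because $\lambda+\rho>1$. It also covers the pairs $f_j,f_j$ with $\lambda_j>1/2$.

Put $\tau=t^{2\lambda}(1+|\log t|)$, so that $\tau\ge h$. Since $4\lambda>1$, it remains to prove

$$|(Df_j,f_k)|\lesssim\tau^2\qquad(j\ne k).\tag{34}$$

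Let $w_i=S_{h\alpha}f_i$ for $i=j,k$. By (22), (21), (14) and Lemma 6(iii),

$$\|w_i-\Psi_i\|_H\lesssim\tau,\qquad|w_i-\Psi_i|_\alpha^2\lesssim\tau.\tag{35}$$

We first prove a local energy estimate of Nitsche–Schatz type [14] which is uniform in $\alpha$. Let $\eta$ be smooth, compactly supported in $\{R<|x-A_k|<4R\}$, and equal to $1$ near $\{2R\le|x-A_k|\le3R\}$. For small $h$, both $\Psi_i$ and $f_i$ vanish on the triangles that meet $\operatorname{supp}\eta$. Let $\pi_h$ be the nodal interpolation. For $w\in V_h$, each triangle $T$ and each edge $K$,

$$\|\eta^2w-\pi_h(\eta^2w)\|_{H^1(T)}\lesssim h\|w\|_{H^1(T)},\qquad\|\eta^2w-\pi_h(\eta^2w)\|_{L^2(K)}\lesssim h\|w\|_{L^2(K)}.$$

The first bound holds because $\nabla^2w=0$ on $T$. For the second, subtract from $\eta^2$ its value at a point of $K$. Since $a_\alpha(w_i,\pi_h(\eta^2w_i))=0$, these bounds and (35) give

$$|\eta w_i|_\alpha^2=a_\alpha(w_i,\eta^2w_i)+\int_\Omega|\nabla\eta|^2w_i^2\,dx\lesssim h\tau+\tau^2\lesssim\tau^2.\tag{36}$$

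Now let $\chi$ be smooth, equal to $1$ on $B(A_k,2R)$ and to $0$ outside $B(A_k,3R)$. In view of the supports of $\Psi_j$, $f_j$ and $f_k$,

$$\begin{aligned}(Df_j,f_k)=(w_j,f_k)&=(f_k,\pi_h(\chi w_j))-(f_j,\pi_h(\chi w_k))\\&=a_\alpha(w_k,\pi_h(\chi w_j))-a_\alpha(w_j,\pi_h(\chi w_k)).\end{aligned}$$

The two terms cancel on every triangle and boundary edge on which $\chi$ is constant. On the remaining ones $\eta=1$, and the map $w\mapsto\pi_h(\chi w)$ is uniformly bounded on linear functions in $H^1(T)$ and in $L^2(K)$. Therefore $|(Df_j,f_k)|\lesssim|\eta w_j|_\alpha|\eta w_k|_\alpha$, and (36) proves (34). □

**Proof of Theorem 2.** By hypothesis, one of $\ell_1,\ell_2$ satisfies the assumptions of Lemma 9 at a vertex of exponent $\lambda$. Call this load $\ell_*$.

*Part (i).* The upper bounds are in Theorem 1. The lower bound for $E(P_{h\alpha},P)$ follows from (10) and (25).

For $E(P_{h\alpha},P_h)$, apply (10) with $Y=P_h$. The loads there differ from $\ell_1,\ell_2$ by elements of $H$ of norm $O(h^\lambda)$. By (20), replacing them by $\ell_1,\ell_2$ causes an error $O(h^\lambda\alpha^{-1}t^{\lambda-1})$. The lower bound then follows from (26) for $\ell_*$.

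*Parts (ii) and (iii).* Define

$$N=\frac1\alpha+h^{2\lambda}\ \text{ if }\lambda>\tfrac12,\qquad N=\frac1\alpha+\sum_{j\in\mathcal J}|e_j(h,\alpha)|\ \text{ if }\lambda\le\tfrac12 .$$

By Lemma 10, we must show that $\|\bar g_{h\alpha}-\bar g\|_H\simeq N$.

If $\lambda>1/2$, then $N\ge t^{2\lambda}$. If $\lambda\le1/2$, fix $j\in\mathcal J$. For $\alpha\le2\alpha_j(h)$ we have $1/\alpha\gtrsim h/|\log h|$, and for $\alpha\ge2\alpha_j(h)$ we have $|e_j|\gtrsim h$. Hence $N\gtrsim t/|\log t|$. Consequently, as $t\to0$,

$$t^{1+\lambda}=o(N)\ \text{ in both cases},\qquad t^{1+\delta}=o(N)\ \text{ if }\lambda\le\tfrac12.\tag{37}$$

By (22) in the first case and (33) in the second, $\|D\ell_i\|_H\lesssim N$ for $i=1,2$. With (10), this gives the upper bound.

Suppose that the lower bound fails. Then $\|\bar g_{h\alpha}-\bar g\|_H/N\to0$ along a sequence with $t\to0$. Passing to a subsequence, we may assume that

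$$D\ell_i/N\rightharpoonup\vartheta_i\ \text{ in }H\quad(i=1,2),\qquad1/(\alpha N)\to\nu\in[0,1].$$

By (22), $S_{h\alpha}\to S$ in the operator norm of $H$. Thus (9) gives

$$S\vartheta_1+\vartheta_2=0.\tag{38}$$

Let $\psi\in C^\infty(\overline\Omega)$ vanish on $\Gamma$ and near $\overline\Gamma_2$, and let $\phi\in V$ equal $-\partial_n\psi$ on $\Gamma_1$. For $\ell=\ell_i$, Green's formula and Galerkin orthogonality against $I_h\psi\in V_{0h}$ give

$$(D\ell,-\Delta\psi)=a(y_{h\alpha}-y,\psi-I_h\psi)+\int_{\Gamma_1}y_{h\alpha}\phi\,d\gamma .$$

The first term is $O(t^{1+\lambda})=o(N)$. For the second, (8) and the discrete equation give

$$\alpha\int_{\Gamma_1}y_{h\alpha}\phi\,d\gamma=\ell(L_h\phi)-a(y_{h\alpha},L_h\phi)\longrightarrow\mu_\ell(\phi).$$

Therefore

$$(\vartheta_i,-\Delta\psi)=\nu\,\mu_{\ell_i}(\phi).\tag{39}$$

Taking $\psi\in C_c^\infty(\Omega)$ and $\phi=0$ shows that $\vartheta_2$ is harmonic. By (38), $\vartheta_1=\Delta\vartheta_2=0$, and then $\vartheta_2=0$.

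Next, in the coordinates of Lemma 9, take $\phi=\phi_\beta$ and $\psi=x_2\phi_\beta$ for a fixed large $\beta$. By (29), $\mu_{\ell_*}(\phi_\beta)\ne0$, so (39) forces $\nu=0$. We have shown that

$$1/\alpha=o(N),\qquad(D\ell_i,f')=o(N)\quad\text{for each }f'\in H,\ i=1,2.\tag{40}$$

If $\lambda\le1/2$, take $f'=f_j$ in (33), with $j\in\mathcal J$. By (37) and (40), $e_j\kappa_j(\ell_i)=o(N)$ for $i=1,2$. Since $A_j$ is active, $e_j=o(N)$. Thus every term of $N$ is $o(N)$, a contradiction.

If $\lambda>1/2$, then (40) gives $N\simeq h^{2\lambda}$. Take $\ell=\ell_*$ and $f'=\sum_{\lambda_k=\lambda}\kappa_k(\ell)f_k$. Then $[\ell-f']_s<\infty$ for some $s>\lambda$. By (21) and (14),

$$(D\ell,f')=(z_{h\alpha},f')-a\big(y-y_h,(S-S_h)f'\big)=O(1/\alpha)-\|\nabla(y-y_h)\|_H^2+o(h^{2\lambda}).$$

By (25), this contradicts (40). Parts (ii) and (iii) are proved.

*Part (iv).* Here $\lambda_j=\lambda$ and $2\lambda=\pi/\omega_j$. At $\alpha=\alpha_j(h)$ the right side of (5) equals $1/\alpha_j(h)$. For $\alpha\le2\alpha_j(h)$ it is at least $1/(2\alpha_j(h))$. For $\alpha\ge2\alpha_j(h)$ it is at least $h^{2\lambda}/3\gtrsim1/\alpha_j(h)$. With (4), this gives the order of the infimum.

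The constants in (5) are uniform, so we may let $\alpha\to+\infty$ or $h\to0$ there. We obtain

$$\|\bar g_h-\bar g\|_H\simeq h^{2\lambda},\qquad\|\bar g_\alpha-\bar g\|_H\simeq\alpha^{-1}m_{2\lambda}(1/\alpha).$$

By (4), the last quantity is of order $h^{2\lambda}$ at $\alpha=\alpha_j(h)$. □

## Conclusions

On quasi-uniform meshes, the commutative diagram of [16] holds without regularity hypotheses. Under $(R_s)$, which concerns only the limit equation, its arrows have rates for every $M>0$, with constants independent of $h$ and $\alpha$. For the arrow $(P_{h\alpha})\to(P_\alpha)$ we have proved uniform quasi-optimality in general, and an explicit uniform rate only for exponents below $1/2$.

On polygons, under the hypotheses of Theorem 2, the order of the double convergence is determined for all small $h$ and large $\alpha$. The discretization error and the Robin error add up in $V$, and they also add up for the control in $H$ when $\lambda>1/2$. At a junction of angle at least $\pi$, their leading parts in $H$ have opposite signs and cancel at $\alpha=\alpha_j(h)$. When exactly one such junction is active, this finite heat transfer coefficient gives a higher order for the optimal control than the exact Dirichlet condition on the same mesh.
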